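# Limits of Passive Tracking Control for an Underwater Submersible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based tracking control of a submersible in right-invariant error coordinates makes the closed loop passive from external wrench to body-velocity error. We ask how quickly any controller with this property can recover from small disturbances along a reference of bounded velocity. The controller may be nonlinear, dynamic and time-varying, provided its gain is finite on finite horizons. A uniform recovery time is achievable if and only if the reference stays in a bounded region. On a line or helix travelled at constant speed, after an initial period, only $O(\log T)$ successive recoveries fit before time $T$. An explicit passive control with bounded gains attains this order.

## 1. Introduction

A submersible on a survey must hold its trajectory over distances far greater than its own length. If it is fully actuated, computed torque control achieves this at a uniform exponential rate. Energy-based designs are often preferred because a passive closed loop tolerates passive loads that were left out of the model (Colgate and Hogan, 1988). Tracking controllers of this kind have been developed for mechanical systems (Bullo and Murray, 1999), port-Hamiltonian systems (Fujimoto et al., 2003) and marine craft (Reyes-Báez et al., 2018), with various choices of velocity error.

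Hampsey et al. (2024, 2025) showed that the right-invariant error on the cotangent group has Lie-Poisson dynamics, and Hampsey et al. (2026) applied this to a submersible with coupled added mass. The port of their error system pairs wrench with the difference $U-U_d$ of body velocities. This port suits a vehicle in water, since any monotone drag dissipates through it once its value on the reference is fed forward. The drawback is a lever arm: the gains grow with distance from the inertial origin, and convergence to the reference is established only for bounded references. Hampsey et al. (2026) leave the mitigation of the lever arm to future work. For the unicycle, Hampsey et al. (2023) observed slower convergence away from the origin and asked how the origin should be chosen.

A separate line of work relates achievable performance to zero dynamics. Byrnes et al. (1991) proved, under regularity assumptions, that a time-invariant system can be made passive with positive definite storage only if its zero dynamics are stable. Aguiar et al. (2008) quantified the tracking error caused by unstable zero dynamics. Our starting point comes from this theory: two vehicles with equal body velocities and slightly different headings drift apart. That observation does not settle what time-varying controllers can achieve. Indeed, we will see that they can be passive and still converge.

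In this paper, we ask what passivity at this port costs, whatever the controller. Call $[s,t]$ a *recovery interval* if, after any small disturbance ending at time $s$, the error at time $t$ is at most half its peak. Let $\rho(t)$ be one plus the greatest distance the reference has reached from its starting point. For any coupled inertia, references of bounded velocity, and controllers with finite gain on finite horizons, we prove the following.

1. Under any passive controller, a recovery that starts when $\rho$ is large and the reference is near its greatest distance takes time at least of order $\sqrt\rho$.
2. If the reference advances along a straight corridor, as a line or helix does, then after an initial period any passive controller has only $O(\int_0^T dt/\rho)$ successive recoveries before time $T$.
3. An explicit passive control with bounded gains attains this number. It locally tracks every reference of bounded velocity at any prescribed polynomial rate.
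4. On a suitably winding reference the first bound is attained up to a factor $\sqrt{\log\rho}$, and the second fails.

Notation and the model are given in §2 and §3, and passive controllers are defined in §4. The two limits are proved in §5, the control is constructed in §6, and the winding example is given in §7. We discuss the scope of the results in §8.

## 2. Preliminaries

We write $Q=(R,x)\in\mathbf{SE}(3)$ and $U=(\omega,v)\in\mathbb R^6$, so that $\dot Q=QU^\wedge$ means $\dot R=R\omega^\times$, $\dot x=Rv$. Here $\omega^\times b=\omega\times b$, and $(\cdot)^\vee$ inverts $(\cdot)^\times$. For $P=(\pi,p)\in\mathbb R^6$,
$$\mathrm{Ad}_QU=(R\omega,\ x\times R\omega+Rv),\qquad \mathrm{ad}^*_UP=(-\omega\times\pi-v\times p,\ -\omega\times p),$$
and $\mathrm{Ad}^*_Q=\mathrm{Ad}_Q^\top$. Vectors carry the Euclidean norm and matrices the operator norm. All quantities are dimensionless, and differential relations hold almost everywhere.

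For a rotation $R$, put $\psi=\frac12\operatorname{tr}(I-R)$ and $\theta=\frac12(R-R^\top)^\vee$. Then
$$\|R-I\|^2=2\psi,\qquad |\theta|^2=\psi(2-\psi).\tag{1}$$
If $\dot R=\Omega^\times R$, then $\dot\psi=\theta^\top\Omega$ and $|\dot\theta|\le|\Omega|$. If $b$ is orthogonal to the axis of $R$, then $|(R-I)b|=\|R-I\|\,|b|$.

## 3. Dynamical Model for the Submersible

We use the fully actuated Kirchhoff model (Leonard, 1997; Hampsey et al., 2026), with control wrench $F$ and external wrench $w$:
$$\dot Q=QU^\wedge,\qquad \dot P=\mathrm{ad}^*_UP+F+w,\qquad P=\mathbb IU,\qquad \mathbb I=\begin{pmatrix}J&D\\D^\top&M\end{pmatrix}.\tag{2}$$
The inertia $\mathbb I$ is any symmetric positive definite matrix, and $\mu$ is its least eigenvalue.

A *reference* is a solution $(Q_d,P_d)$ on $[0,\infty)$, with $F=F_d$ and $w=0$, whose velocity $U_d$ is $C^1$ and bounded. Fix $V\ge1$ with $|U_d|\le V$, and place the origin at $x_d(0)$. Define
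$$\rho(t)=1+\max_{r\le t}|x_d(r)|,\qquad \sigma(t)=\int_0^t\frac{dr}{\rho(r)}.$$
Since $0\le\dot\rho\le V$,
$$\sigma(t)\ge V^{-1}\log(1+Vt).\tag{3}$$

A reference is *cruising* if $x_d(t)=\ell(t)n+b(t)$, where $n$ is a fixed unit vector, $b$ is bounded, and $\ell$ is $C^1$ with $\ell(0)=0$, $0\le\dot\ell\le V$ and $\ell\to\infty$. Lines and helices of nonzero pitch, travelled at constant speed, are cruising. For these, $\sigma(T)$ is of order $\log T$.

## 4. Lie Group Error and Passivity

A tilde denotes the difference from the reference, as in $\tilde U=U-U_d$. The right-invariant error of Hampsey et al. (2026) is
$$Q_E=QQ_d^{-1}=(R_E,x_E),\qquad U_E=\mathrm{Ad}_{Q_d}\tilde U,\qquad P_E=\mathrm{Ad}^*_{Q_d^{-1}}\tilde P.$$
Its Hamiltonian is $H_E=\frac12P_E^\top U_E=\frac12\tilde U^\top\mathbb I\tilde U$. The external wrench enters the error system as $\mathrm{Ad}^*_{Q_d^{-1}}w$, so it supplies the power $w^\top\tilde U$.

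With $\Omega=R\tilde\omega$ and $y=x-x_d=x_E+(R_E-I)x_d$, one has
$$\dot R_E=\Omega^\times R_E,\qquad \dot x_E=R\tilde v-\Omega\times R_Ex_d,\qquad \dot y=R\tilde v+(R_E-I)\dot x_d.\tag{4}$$
In particular $Q_E$ is constant while $\tilde U=0$. This is the synchrony property of Hampsey et al. (2023). We measure performance by the physical error and its peak,
$$e=|y|+\|R_E-I\|+|\tilde U|,\qquad \bar e(t)=\max_{0\le r\le t}e(r).$$

A *motion* is a solution of $\dot Q=QU^\wedge$ on an interval $[0,T]$, with $U$ absolutely continuous and $e(0)=0$.

**Definition 4.1.** A *controller* assigns to each motion an integrable wrench $F$, causally. We require that for each $T$ there are $G_T,\delta_T>0$ with
$$|F(t)-F_d(t)|\le G_T\,\bar e(t)\quad\text{whenever } t\le T,\ \bar e(t)\le\delta_T.$$
Equation (2) then determines the disturbance $w$ that produces the motion, and its *work* $W(t)=\int_0^tw^\top\tilde U$. The controller is *passive* if the $\delta_T$ can be chosen so that $W(t)\ge0$ under the same conditions.

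The controller may have memory and may know the whole reference. Its gains $G_T$ may grow arbitrarily fast. A dissipation inequality $\dot{\mathcal L}\le w^\top\tilde U$, with $\mathcal L\ge0$ vanishing on the reference, implies passivity. The control of Hampsey et al. (2026) is an example, with $\mathcal L$ equal to $H_E$ plus a potential in $Q_E$.

**Definition 4.2.** An interval $[s,t]$ is a *recovery interval* if there is $\delta>0$ such that every motion on $[0,s]$ with $\bar e(s)\le\delta$ has a continuation with $w=0$ on $[s,t]$ and
$$e(t)\le\tfrac12\bar e(t).$$
We call this the *free continuation*. Let $\mathcal N(s_0,T)$ be the supremum of the number of non-overlapping recovery intervals in $[s_0,T]$.

Recovery permits any amount of overshoot. For a uniformly locally exponentially stable state feedback, all intervals of some fixed length are recovery intervals. Neither definition refers to the inertial origin.

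By (2), $|w-\mathbb I\dot{\tilde U}|\le G_T'\bar e$ for some constant $G'_T$, as long as $t\le T$ and $\bar e(t)\le\delta_T$. Under these conditions,
$$\big|W(t)-W(s)-H_E(t)+H_E(s)\big|\le G_T'\,\bar e(t)^2\,(t-s),\qquad s\le t.\tag{5}$$

Given $\varepsilon>0$, call a motion *cheap* if $W<\frac12\mu\varepsilon^2$ throughout. Free continuations of cheap motions are cheap. To *clamp* a motion at time $r$ is to bring $\tilde U$ linearly to zero over $[r,r+h]$ and keep it zero afterwards. The next lemma is an available storage argument in the sense of Willems (1972).

**Lemma 4.3.** *Fix a passive controller and $T\ge1$. For all sufficiently small $\varepsilon$, every cheap motion satisfies, for $t\le T$,*
$$|\tilde U(t)|\le\varepsilon,\qquad \|R_E(t)-I\|\le\varepsilon t,\qquad e(t)\le V\varepsilon(1+t)^2.$$
*If it is clamped at $r<T$ with $h$ sufficiently small, the result is cheap.*

*Proof.* Put $\delta=\delta_{T+1}$ and take $V\varepsilon(1+T)^2<\delta/2$. Suppose $r\le T$ and $\bar e(r)\le\delta/2$, and clamp at $r$. For small $h$ one has $\bar e(r+h)\le\delta$, so passivity and (5) give
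$$0\le W(r+h)=W(r)-H_E(r)+O(h).$$
Hence $H_E(r)\le W(r)$, and so $|\tilde U(r)|\le\varepsilon$. Integrating (4) gives the other two bounds up to the first time that $e=\delta/2$. By the choice of $\varepsilon$, there is no such time in $[0,T]$.

On $[r,r+h]$ the energy $H_E$ is nonincreasing, so $W\le W(r)+O(h)$ by (5). Afterwards $W$ is constant. The clamped motion is therefore cheap for small $h$. ∎

Fix a smooth nondecreasing function $\phi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$.

**Lemma 4.4.** *For each controller there is $c_0\in(0,1]$ such that, for every unit vector $k$ and all sufficiently small $\varepsilon$, the motion*
$$Q_E(t)=\big(\exp(c_0\varepsilon\phi(t)k^\times),\ 0\big)$$
*is cheap for all time.*

*Proof.* Here $\tilde U=\mathrm{Ad}_{Q_d}^{-1}(c_0\varepsilon\dot\phi k,0)$, so $\bar e(1)\le Cc_0\varepsilon$ with $C$ depending only on $V$ and $\phi$. By (5) with $T=1$, the work on $[0,1]$ is at most $C'c_0^2\varepsilon^2$, with $C'$ independent of $c_0$, $k$ and $\varepsilon$. After time $1$ the work is constant. Choose $c_0$ with $C'c_0^2<\mu/2$. ∎

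We call this motion the *tilt about $k$*. Its final attitude error $\gamma=\|R_E(1)-I\|$ satisfies $c_0\varepsilon/2\le\gamma\le\varepsilon$. Thus a lever arm is present under every controller: work of order $\varepsilon^2$ produces a displacement of order $\varepsilon|x_d|$.

## 5. Limits on Recovery

Passivity limits the velocity error with which that displacement can be undone.

**Theorem 5.1.** *Fix any reference and any passive controller. If $[s,t]$ is a recovery interval with $s\ge1$ and $|x_d(s)|\ge\frac34\rho(s)$, then*
$$(1+t-s)^2\ \ge\ \frac{c_0}{32V}\,\rho(s).$$

*Proof.* Take $\varepsilon$ small. Follow the tilt about an axis orthogonal to $x_d(s)$ until time $s$, and then take the free continuation. This motion is cheap, and
$$e(s)\ge\tfrac34\gamma\rho(s),\qquad \bar e(s)\le\gamma\rho(s)+\varepsilon.$$
For $0\le h\le t-s$, Lemma 4.3 and (4) give
$$|e(s+h)-e(s)|\le\varepsilon\big(1+2h+Vh+\tfrac12Vh^2\big)\le E:=2V\varepsilon(1+t-s)^2.$$
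Recovery implies $e(s)-E\le\frac12(\bar e(s)+E)$. Hence
$$\tfrac18c_0\varepsilon\rho(s)\le\tfrac14\gamma\rho(s)\le\tfrac12\varepsilon+\tfrac32E\le4V\varepsilon(1+t-s)^2.\qquad∎$$

The square root appears because a controller can steer. It can turn the vehicle slightly and let the reference speed carry it back, at no cost in $H_E$. On a cruising reference this cannot be repeated often. A disturbance can clamp the vehicle in the middle of the turn, which gives it a larger tilt within the same work budget.

**Theorem 5.2.** *For every cruising reference and every passive controller there are $s_0$ and $C$ such that*
$$\mathcal N(s_0,T)\le C\,\sigma(T)\qquad\text{for all }T\ge s_0.$$

*Proof.* Put $B=1+\sup|b|$, and choose $s_0\ge1$ with $\ell(s_0)\ge20(B+2/c_0)$. Fix $T$ and a finite family of non-overlapping recovery intervals in $[s_0,T]$. Take $\varepsilon$ so small that Lemma 4.3 applies and $V\varepsilon(1+T)^2$ is below the threshold $\delta$ of each interval in the family.

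*Step 1: reduced kinematics.* Define
$$a=(R_E-I)n,\qquad z=x_E+\ell a,\qquad \zeta=B\|R_E-I\|+\varepsilon.$$
Then $y=z+(R_E-I)b$, and (4) gives $\dot z=\dot\ell a+R\tilde v-\Omega\times R_Eb$. Along cheap motions, therefore,
$$\big|e-|z|\big|\le\zeta,\qquad |\dot z-\dot\ell a|\le B|\tilde U|\le B\varepsilon,\qquad |\dot\zeta|\le B\varepsilon.\tag{6}$$

*Step 2: witnesses.* Call a cheap motion on $[0,T]$ a *witness at $s$, of size $Y=|z(s)|$*, if

- $\tilde U=0$ on $[s,T]$ and $|z|$ is nondecreasing there;
- $|z|\le Y$ on $[0,s]$;
- $\zeta\le Y/20$ on $[0,T]$.

A witness at $s$ is a witness at every later time, of at least the same size. So the supremum $Y_*(s)$ of the sizes of witnesses at $s$ is nondecreasing. For $s\ge s_0$, the tilt about an axis orthogonal to $n$ is a witness of size $\gamma\ell(s)$, because $\zeta\le\gamma(B+2/c_0)$ along it. Together with (6) and $|a(t)|\le\varepsilon t$, this gives
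$$20\varepsilon\le\tfrac12c_0\varepsilon\ell(s)\le Y_*(s)\le\varepsilon(BT+VT^2),\qquad s_0\le s\le T.\tag{7}$$

*Step 3: a quick recovery enlarges the witnesses.* Put $\eta=c_0/(40B)$, and call an interval $[s,t]$ of the family *short* if $t-s\le\eta\ell(s)$. For a short interval let $d=\ell(t)-\ell(s)$. We claim that
$$d\ge\frac3T,\qquad Y_*(t')\ge\frac{\ell(t')-\ell(s)}{42\,d}\,Y_*(s)\quad(s\le t'\le T).\tag{8}$$

Take any witness at $s$ of size $Y\ge\frac12c_0\varepsilon\ell(s)$, so that $B\varepsilon(t-s)\le Y/20$. Replace its part after $s$ by the free continuation. By (6), $\zeta\le Y/10$ on $[0,t]$.

If $|z-z(s)|<Y/5$ throughout $[s,t]$, then $e(t)\ge0.7Y$ and $\bar e(t)\le1.3Y$, contradicting recovery. Let $t_1\in[s,t]$ be the first time that $|z-z(s)|=Y/5$. By (6),
$$\int_s^{t_1}\dot\ell\,|a|\ \ge\ \frac Y5-\frac Y{20}=\frac{3Y}{20}.$$
Thus $d>0$, and $|a(r)|\ge3Y/(20d)$ for some $r\in[s,t_1]$. Since $|a|\le\varepsilon T$ and $Y\ge20\varepsilon$, we obtain $d\ge3/T$.

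Write $\ell(t')-\ell(s)=Kd$. If $K\le42$, the second claim follows from monotonicity of $Y_*$. Otherwise $t'>t$. Clamp the motion at $r$, with $h$ so small that the result is cheap, $r+h<t'$, and
$$\ell(r+h)\le\ell(s)+2d,\qquad |a(r+h)|\ge\frac Y{7d},\qquad |z|\le\frac{5Y}4\ \text{ and }\ \zeta\le\frac Y8\ \text{ on }[0,r+h].$$
After $r+h$, both $a$ and $\zeta$ are constant and $\dot z=\dot\ell a$. Hence
$$|z(t')|\ge\frac{(K-2)Y}7-\frac{5Y}4\ge\frac{KY}{14}\ge3Y.$$
On $[r+h,T]$ the norm $|z|$ is a convex function of $\ell$, and it is larger at $t'$ than at $r+h$. It is therefore at most $|z(t')|$ before $t'$ and nondecreasing after $t'$. Also $\zeta\le Y/8\le|z(t')|/20$. So the clamped motion is a witness at $t'$ of size at least $KY/14$. Letting $Y$ approach $Y_*(s)$ proves (8).

*Step 4: counting.* List the short intervals in order as $[s_i,t_i]$, $1\le i\le N$, with increments $d_i\in[3/T,VT]$. Put $Y_i=Y_*(s_i)$ and $m=84$, and suppose $N>m$. For $i\le N-m$, (8) and the arithmetic-geometric mean inequality give
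$$\frac{Y_{i+m}}{Y_i}\ \ge\ \frac{d_i+\dots+d_{i+m-1}}{42\,d_i}\ \ge\ 2\prod_{j=0}^{m-1}\Big(\frac{d_{i+j}}{d_i}\Big)^{1/m}.$$
Take logarithms and sum over $i$. Both sides telescope, leaving
$$(N-m)\log2\ \le\ m\log\frac{\max Y_i}{\min Y_i}+m\log\frac{\max d_i}{\min d_i}.$$
By (7), $N=O(\log(1+T))$, with a constant depending only on $B$ and $V$. By (3) this is $O(\sigma(T))$.

For an interval $[s,t]$ that is not short, $\rho(s)\le B+\ell(s)\le2\ell(s)$ gives
$$\sigma(t)-\sigma(s)\ge\int_0^{\eta\ell(s)}\frac{dh}{2\ell(s)+Vh}\ge\frac\eta{2+V\eta}.$$
So there are at most $(V+2/\eta)\sigma(T)$ such intervals. ∎

## 6. Tracking Control

We now construct a passive control that attains the bound of Theorem 5.2. It uses the fact, familiar from variable impedance control (Kronander and Billard, 2016), that lowering a stiffness preserves passivity.

From now on $\psi$ and $\theta$ are evaluated at $R_E$. For gains $k_R,k_x>0$ and a point $o\in\mathbb R^3$, define
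$$z=x_E+(R_E-I)o,\qquad \Phi=k_R\psi+\tfrac12k_x|z|^2,\qquad g=\begin{pmatrix}R^\top\big(k_R\theta+k_x\,z\times R_E(x_d-o)\big)\\ k_xR^\top z\end{pmatrix}.$$
For fixed parameters, (4) gives $\dot\Phi=g^\top\tilde U$. Consider the control
$$F=F_d+\mathrm{ad}^*_{U_d}P_d-\mathrm{ad}^*_UP-K_d\tilde U-g,\qquad K_d+K_d^\top\succeq0,\tag{9}$$
for which $\mathbb I\dot{\tilde U}=-K_d\tilde U-g+w$. Suppose the parameters vary in time so that $\Phi$ is nonincreasing at each fixed $Q_E$. Then $\mathcal L=H_E+\Phi$ increases by at most the work supplied, and the control is passive.

Factor the inertia as
$$\mathbb I=\Lambda^\top\Lambda,\qquad \Lambda=\begin{pmatrix}J_0^{1/2}&0\\M^{-1/2}D^\top&M^{1/2}\end{pmatrix},\qquad J_0=J-DM^{-1}D^\top,$$
and choose
$$o=0,\qquad k_R=\lambda^2,\qquad k_x=\frac{\lambda^2\kappa^2}{\rho^2},\qquad K_d=\Lambda^\top\begin{pmatrix}\omega^\times+\lambda I&0\\0&\omega^\times+\frac{\lambda\kappa}\rho I\end{pmatrix}\Lambda.\tag{10}$$

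**Theorem 6.1.** *There are $\kappa\in(0,1]$ and $c>0$, depending only on $\mathbb I$, with the following property. For every reference and every $\lambda\ge2V/\kappa$, the control (9), (10) is passive. Moreover, with $C$ and $\sigma_0$ depending only on $\mathbb I$, $V$ and $\lambda$:*

*(a) $|F-F_d|\le Ce$ whenever $e\le1$.*

*(b) Every undisturbed solution starting at time $s$ with $\mathcal L(s)\le\lambda^2$ satisfies*
$$e(t)\le C\rho(s)\exp\big(-c\lambda(\sigma(t)-\sigma(s))\big)\,e(s),\qquad t\ge s.$$
*In particular, $e(t)=O(t^{-c\lambda/V})$.*

*(c) Every interval $[s,t]$ with $\sigma(t)-\sigma(s)\ge\sigma_0$ is a recovery interval.*

*Proof.* Part (a) follows from $|x_d|\le\rho$, $|x_E|\le\rho e$ and $|U_d|\le V$. The control is passive because $\rho$ is nondecreasing.

Let $w=0$ and $\mathcal L(s)\le\lambda^2$. Then $\mathcal L$ is nonincreasing, so the solution exists for all time and $\psi\le1$. By (1), $|\theta|\le\|R_E-I\|\le\sqrt2|\theta|$. Introduce
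$$\alpha=\lambda^{-1}RJ_0^{1/2}\tilde\omega,\qquad u=\frac\rho{\lambda\kappa}RM^{-1/2}\tilde p,$$
$$S_1=RJ_0^{-1/2}R^\top,\qquad S_2=RM^{-1/2}R^\top,\qquad S_3=-RM^{-1}D^\top J_0^{-1/2}R^\top.$$
The $S_i$ are bounded, and $S_1,S_2$ are symmetric and uniformly positive definite.

Let a prime denote $\lambda^{-1}d/dt$, and put $\nu=1-\dot\rho/(\lambda\kappa)\in[\frac12,1]$. Note that $\Lambda\tilde U=(J_0^{1/2}\tilde\omega,M^{-1/2}\tilde p)$, so the terms $\omega^\times$ in (10) cancel the derivative of $R$ in $\alpha$ and $u$. One obtains $\Omega=\lambda S_1\alpha$ and
$$\begin{aligned}
\alpha'&=-\alpha-S_1\theta-\frac{\kappa^2}{\rho^2}\big(S_1(x_E\times R_Ex_d)+S_3^\top x_E\big),\\
y'&=\frac\kappa\rho S_2u+S_3\alpha+\lambda^{-1}(R_E-I)\dot x_d,\\
u'&=-\frac\kappa\rho(\nu u+S_2y)+\frac\kappa\rho S_2(R_E-I)x_d.
\end{aligned}\tag{11}$$
Numbered and implied constants below depend only on $\mathbb I$. The last term in $\alpha'$ is $O(\kappa^2(|y|/\rho+|\theta|))$. In $y'$ and $u'$, all terms after the first are $O(|\theta|+|\alpha|)$.

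For a small $\beta>0$, define
$$A_R^2=2\psi+|\alpha|^2+2\beta\,\theta^\top\alpha,\qquad A_x^2=|y|^2+|u|^2+2\beta\,y^\top u.$$
Then $A_R$ is comparable to $|\theta|+|\alpha|$, and $A_x$ to $|y|+|u|$. Using $\psi'=\theta^\top S_1\alpha$ and (11),
$$\begin{aligned}
\tfrac12(A_R^2)'&=-|\alpha|^2+\beta\big(\alpha^\top\theta'-\theta^\top\alpha-\theta^\top S_1\theta\big)+O\big(\kappa^2A_R(|y|/\rho+A_R)\big),\\
\tfrac12(A_x^2)'&=\frac\kappa\rho\Big(-\nu|u|^2+\beta\big(u^\top S_2u-\nu y^\top u-y^\top S_2y\big)\Big)+O(A_xA_R).
\end{aligned}$$
Here $|\theta'|=O(|\alpha|)$. Fixing $\beta$ small, we obtain for all sufficiently small $\kappa$
$$A_R'\le-c_1A_R+C_1\frac{\kappa^2}\rho|y|,\qquad A_x'\le-c_1\frac\kappa\rho A_x+C_1A_R.\tag{12}$$
Put $A=A_x+(2C_1/c_1)A_R$. Since $|y|=O(A_x)$, a further reduction of $\kappa$ gives $A'\le-c_1\kappa A/(2\rho)$. With $c=c_1\kappa/2$,
$$A(t)\le\exp\big(-c\lambda(\sigma(t)-\sigma(s))\big)A(s).\tag{13}$$
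Part (b) follows from $e\le CA$, $A\le C\rho e$ and (3).

For (c), we must remove the factor $\rho$ carried by $u$. Choose $C_2$ with $C_2S_2\succeq2I$, and put $q=u+C_2y$. By (11),
$$q'=\frac\kappa\rho\big((C_2S_2-\nu I)q+O(|y|)\big)+O(A_R),\qquad\text{so}\qquad |q|'\ge\frac\kappa\rho\big(|q|-C_3|y|\big)-C_3A_R.$$
By (12), the function $Z=|q|-(C_3/c_1)A_R$ then satisfies
$$Z'\ge\frac\kappa\rho\big(Z-C_4\bar e(t)\big)\quad\text{on }[s,t].$$
If $Z(s)>C_4\bar e(t)$, it follows that $Z$ increases on $[s,t]$. In either case $Z(s)\le\max\{C_4\bar e(t),Z(t)\}$.

Now $A_R+|y|\le Ce$ and $Z\le CA$. Therefore
$$A(s)\le C\big(\bar e(t)+A(t)\big).$$
Substitute this in (13). When $\sigma(t)-\sigma(s)$ is large enough, the term $A(t)$ is absorbed on the left, and $e(t)\le CA(t)\le\frac12\bar e(t)$. Every sufficiently small motion has $\mathcal L(s)\le\lambda^2$, so (c) follows. ∎

**Corollary 6.2.** *(i) A reference admits a passive controller for which all intervals of some fixed length are recovery intervals if and only if $x_d$ is bounded. In particular, no passive state feedback is uniformly locally exponentially stable in $e$ along an unbounded reference.*

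*(ii) On a cruising reference, the best order of $\mathcal N(s_0,T)$ as $T\to\infty$ over passive controllers, with $s_0$ sufficiently large, is exactly $\sigma(T)$. On a line or helix of nonzero pitch travelled at constant speed, it is $\log T$.*

*Proof.* If $x_d$ is bounded, Theorem 6.1(c) gives the length $\sigma_0\sup\rho$. If not, there are times $s$ with $|x_d(s)|=\rho(s)-1$ arbitrarily large, and Theorem 5.1 excludes any fixed length. Part (ii) combines Theorems 5.2 and 6.1(c). ∎

**Remark 6.3.** The control retains the equivariant error $Q_E$ and the energy $H_E$. The factor $\rho^{-2}$ in the position gain offsets the lever arm, which keeps the gains bounded.

## 7. A Winding Reference

The following example shows that the exponent in Theorem 5.1 is sharp, and that Theorem 5.2 needs the cruising hypothesis. It uses persistent excitation to correct position by steering, as in the unicycle control of Hampsey et al. (2023).

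**Proposition 7.1.** *For every inertia there are a reference and a passive controller having recovery intervals $[s,t]$ with $\rho(s)$ arbitrarily large, $|x_d(s)|\ge\frac34\rho(s)$, and*
$$t-s\le C\sqrt{\rho(s)\log\rho(s)}.$$
*Moreover, $\mathcal N(s_0,T)/\sigma(T)$ is unbounded in $T$ for every $s_0$.*

*Proof.* Let $\chi$ be a smooth curve of period $1$ running around the triangle $0,\mathbf e_1,\mathbf e_2$, with $\chi(0)=0$. Let all its derivatives vanish at the vertices, and let $\chi'\ne0$ elsewhere. Define
$$L_0=0,\qquad d_0=1,\qquad L_{j+1}=\exp d_j,\qquad d_{j+1}=\sqrt{2d_jL_{j+1}}.$$
Then $d_{j+1}\ge2d_j$, and $d_j=\sqrt{2L_j\log L_j}$ for $j\ge1$.

The reference has $R_d=I$. Stage $j$ begins at time $T_j$, with $T_0=0$. The reference first makes a whole number of laps of
$$x_d(t)=L_j\mathbf e_1+d_j\,\chi\big((t-T_j)/d_j\big),$$
and then moves smoothly along the segment to $L_{j+1}\mathbf e_1$, at speed at most $1$. During the laps $L_j\le|x_d|\le\rho\le1+L_j+d_j$, and $d_j/L_j\to0$.

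In stage $j$ use (9) with $o=L_j\mathbf e_1$, $k_R=d_j^{-2}$, $k_x=d_j^{-4}$ and $K_d=\mathbb I/d_j$. Write $z_j,\Phi_j$ for the corresponding $z,\Phi$. By (1), $|z_{j+1}|^2\le2|z_j|^2+4L_{j+1}^2\psi$. Hence
$$\Phi_{j+1}\le\Big(\frac1{d_{j+1}^2}+\frac1{2d_j^2}\Big)\psi+\frac{|z_j|^2}{d_{j+1}^4}\le\Phi_j,$$
so the controller is passive.

Linearise the undisturbed closed loop during the laps, writing $d=d_j$. Use the time $(t-T_j)/d$ and the variables
$$X=(\hat\theta,\hat z,\tilde\omega,\hat p)=(\theta/d,\ z/d^2,\ \tilde\omega,\ \tilde p/d).$$
Since $J_0\tilde\omega=\tilde\pi-DM^{-1}\tilde p$, the linearisation is
$$\hat\theta'=\tilde\omega,\qquad \hat z'=\chi\times\tilde\omega+M^{-1}\hat p,\qquad J_0\tilde\omega'=-J_0\tilde\omega-\hat\theta-\hat z\times\chi,\qquad \hat p'=-\hat p,\tag{14}$$
up to coefficients of size $O(1/d)$. To first order in $X$, the error is $e/d^2=|\hat y|+O(|X|/d)$, where $\hat y=\hat z+\hat\theta\times\chi$.

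The periodic system (14) is exponentially stable. Its period map is block triangular and $\hat p$ decays, so it suffices to take $\hat p=0$. Then $|\hat\theta|^2+|\hat z|^2+\tilde\omega^\top J_0\tilde\omega$ has derivative $-2\tilde\omega^\top J_0\tilde\omega$. If $\tilde\omega=0$ over a lap, then $\hat\theta$ and $\hat z$ are constant and $\hat\theta+\hat z\times\chi=0$. Evaluating at the three vertices gives $X=0$. The period map is thus a strict contraction on this block.

The system is also observable from $\hat y$ over one lap. If $\hat y=0$ on $[0,1]$, then
$$0=\hat y'=M^{-1}\hat p+\hat\theta\times\chi'.$$
This gives $\hat p=0$ at a vertex, and hence everywhere. On each edge, $\hat\theta$ and its derivative $\tilde\omega$ are then parallel to that edge. Both therefore vanish at the vertex $\mathbf e_1$, and so does $\hat z$. Thus $X=0$.

It follows that $\max_{[0,1]}|\hat y|\ge c|X(0)|$ for some $c>0$, and that $|\hat y(m)|\le\frac18\max_{[0,1]}|\hat y|$ for some fixed integer $m$. By continuous dependence on $1/d$, for large $j$ the linearised error after $m$ laps is at most a quarter of its peak. For fixed $j$, the nonlinear correction over these laps is $O(e(s)^2)$. So every run of $m$ laps is a recovery interval, of length $md_j$.

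Finally, each run adds at most $md_j/L_j$ to $\sigma$. Let the number of laps in stage $j$ be a multiple of $m$ so large that the laps at least double $\sigma$. At their end, $\mathcal N/\sigma\ge L_j/(2md_j)$ for large $j$, and this tends to infinity. ∎

## 8. Discussion

The results separate two effects of the lever arm. The growth of the gains can be removed, and local convergence extends to unbounded references. The loss of a uniform recovery time cannot be removed while the error port remains passive. Moving the origin, scheduling the gains and adding controller states all fall under Definition 4.1, so any such scheme with a uniform recovery time on an unbounded reference must give up passivity. The limits also hold with drag or a buoyancy moment, since any locally Lipschitz state-dependent wrench can be counted as part of $F$.

The limits concern the port $(w,U-U_d)$. They do not apply to passivity with respect to a transported velocity error, as in Bullo and Murray (1999), or to controllers that may spend an initial reserve of energy. Theorem 6.1 is local and assumes the model (2). For references that are neither bounded nor cruising, we have not determined the optimal order of $\mathcal N$. Proposition 7.1 shows that it can exceed $\sigma$.

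## 9. Conclusion

For references of bounded velocity, passivity of the equivariant error port is compatible with a uniform recovery time exactly when the reference is bounded. On a cruising reference, the optimal number of recoveries has the order of $\int dt/\rho$, which is logarithmic on lines and helices at constant speed. A PD control in the equivariant error, with position stiffness fading as the inverse square of the range, attains this order.
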